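\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Which density bumps can be certified?]{Which density bumps can be certified?\\ A dichotomy and sharp sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Curvature bumps are the regions where a curvature functional of a probability density has a prescribed sign.
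We ask when a sample can certify that a given cube meets a bump of the true density, with an error probability that is valid for every sample size and every $C^2$ density.
For monotone, homogeneous, rotation-invariant functionals of the Hessian in dimension $d\ge2$, we prove that this is possible if and only if the functional is strictly negative on a straight ridge.
In particular, no test for concave bumps has power above its level.
We then determine how many observations a bump of height $\tau$ requires.
The order is $\tau^{-2}$ for Laplacian and mean curvature bumps in every dimension.
In the plane, each functional is classified by one index $\theta$, equal to $0$ for concavity and to $1$ for the Laplacian.
The order is $\tau^{-2}$ for $\theta>1/5$ and $\tau^{-(3+1/\theta)/4}$ for $0<\theta<1/5$.
The lower bounds hide a bump behind randomly placed pits.
The upper bounds rest on a maximum principle that uses only histograms.
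We also give an explicit procedure that locates Laplacian bumps at the best resolution compatible with a finite-sample guarantee.
\end{abstract}

\keywords{bump hunting, concavity, honest inference, Laplacian, mean curvature, minimax testing}
\subjclass[2020]{62G10 (Primary), 62G15, 62C20, 35J60}

\maketitle

\section{Introduction}

Bump hunting looks for the places where a probability density bulges.
Chac\'on and Fern\'andez Serrano~\cite{CF} made this a set estimation problem in $\R^d$ by defining a bump as the set where a curvature functional of the density has a given sign.
On the line, the second derivative is the obvious functional.
In several dimensions there are many, and they studied concave, convex, Gaussian, Laplacian and mean curvature bumps.

Take their basketball example.
Suppose that a kernel estimate of a player's shot density displays a concave bump near a corner of the court, inside a wider Laplacian bump.
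An analyst draws a square around the spot and wants to tell the coach that the \emph{true} density has a bump somewhere in that square.
One cannot hope to name an exact point, since undetectable wiggles change the curvature at any given location.
We shall see that the analyst's claim can be guaranteed for the Laplacian bump, and that no amount of data guarantees it for the concave one.

\subsection{Goals}

The confidence regions in~\cite{CF} are asymptotic and concern the density smoothed at a fixed bandwidth.
We seek statements about the density itself that hold for every sample size, with no bound on its derivatives.
We determine which bumps admit such statements and at what cost.
Table~\ref{tab} summarizes the answer, with $\lambda_1\ge\dots\ge\lambda_d$ denoting the Hessian eigenvalues.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Bump & Observations needed\\
\hline
Laplacian, mean curvature & $\tau^{-2}$\\
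$\lambda_{d-1}+\theta\lambda_d\le0$, with $\theta>1/(d+3)$ & $\tau^{-2}$\\
$\lambda_{d-1}+\theta\lambda_d\le0$, with $0<\theta<1/(d+3)$ & $\tau^{-(1/\theta+5-d)/4}$\\
Concave, convex, Gaussian ($d=2$ for the last) & $\infty$\\
\hline
\end{tabular}
\medskip
\caption{Exact order of the sample size needed to certify a bump of height $\tau$ in dimension $d\ge2$.}
\label{tab}
\end{table}

\paragraph{\textit{Contributions}}
Our results consist of:
\begin{itemize}
\item Characterizing the Hessian bumps that can be certified (Theorem~\ref{th:dichotomy}).
\item Finding the order of the sample size for all of them in the plane, up to a logarithm at one critical index, and for an extremal family in every dimension (Theorem~\ref{th:rates}).
\item Settling the question for all five bumps of~\cite{CF} (Proposition~\ref{pr:impossible} and Theorem~\ref{th:rates}).
\item Locating Laplacian bumps at the optimal guaranteed resolution (Theorem~\ref{th:laplace}).
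\end{itemize}

\subsection{Related work}

Good and Gaskins defined univariate bumps through concavity in 1980~\cite{GG}.
In 1988, Donoho showed that features such as the number of modes on the line admit assumption-free confidence bounds from one side only~\cite{Donoho}.
Multiscale statements of this one-sided kind were developed by D\"umbgen and Walther for monotonicity~\cite{DW}, by Schmidt-Hieber, Munk and D\"umbgen for linear differential operators on the line~\cite{SMD}, and by Eckle et al.\ for multivariate monotonicity and modes~\cite{Eckle}.
The hypotheses behind these tests are linear inequalities, which survive local averaging.
Most curvature hypotheses do not.

A second line of work, begun with Chaudhuri and Marron's SiZer in 1999~\cite{CM}, takes the smoothed density as its target.
It includes the multivariate curvature methods of~\cite{GMC,Duong,Genovese} and the inference in~\cite{CF}.
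We know of no earlier characterization of the nonlinear curvature features that can be certified for the unsmoothed density, nor of the corresponding sample sizes.

Our analytic tools come from elliptic equations.
Lin proved in 1986 that second derivatives of solutions are integrable to a small power~\cite{Lin}.
In 2012, Armstrong, Silvestre and Smart bounded that power for supersolutions by means of an array of radial singularities, and conjectured the optimal value~\cite{ASS}.
Nascimento and Teixeira proved the planar conjecture in 2026, by integrating a contact inequality over all openings of the touching paraboloids~\cite{NT}.
Our pits are a randomized version of the example in~\cite{ASS}, and Lemma~\ref{lm:tail} uses the method of~\cite{NT}.

\subsection{Outline}

Section~\ref{sec:methods} sets up the problem and describes our test.
Section~\ref{sec:asymptotics} collects the impossibility results and the upper and lower bounds, and combines them into the main theorems.
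Section~\ref{sec:application} treats the location of Laplacian bumps, and Section~\ref{sec:discussion} discusses what remains open.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Methods}
\label{sec:methods}

Throughout, $d\ge2$ and $\alpha\in(0,1/4]$ are fixed, and $X_1,X_2,\dots$ are independent observations from a density on $\R^d$.
We write $\Prob_f$ and $\E_f$ when that density is $f$.
Symmetric matrices carry the semidefinite order and the operator norm.

\subsection{Curvature functionals}

We choose signs so that the bump of a $C^2$ density $f$ is
\[
\B^\phi(f)=\{x\in\R^d:\phi[f](x)\le0\}.
\]
The concave and Laplacian bumps of~\cite{CF} correspond to $\lambda_1(D^2f)$ and $\Delta f$.
Convex dips correspond to $-\lambda_d(D^2f)$, planar Gaussian bumps to $-\det D^2f$, and mean curvature bumps to $\dv\bigl(\nabla f/\sqrt{1+|\nabla f|^2}\bigr)$.
The first two belong to the following class.

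\begin{definition}
A \emph{Hessian functional} is $\phi[f]=\varphi(D^2f)$, where $\varphi$ is a continuous, orthogonally invariant function on symmetric matrices such that $\varphi(tA)=t\varphi(A)$ for $t\ge0$, and $\varphi(A+P)>\varphi(A)$ for positive definite $P$.
Its \emph{ridge index} is
\[
\theta=\sup\{t\ge0:\varphi(\Sigma_t)\le0\}\in[0,\infty],
\qquad \Sigma_t=\diag(t,\dots,t,-1).
\]
\end{definition}

The conditions say that the bump does not depend on the orientation or the unit of length, and that more concavity never removes a point from it.
The matrix $\Sigma_0$ is the Hessian on the crest of a straight ridge.
The index measures how much that crest may curve upwards while remaining in the bump.
It equals $0$ for $\lambda_1$, it equals $1/(d-1)$ for the Laplacian, and it equals $\theta$ for $\lambda_{d-1}+\theta\lambda_d$.
In potential theory, $1+1/\theta$ is the Riesz characteristic of Harvey and Lawson~\cite{HL}.

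\begin{lemma}
\label{lm:index}
For a Hessian functional with ridge index $\theta$:
\begin{enumerate}
\item[(a)] $\theta>0$ if and only if $\varphi(\Sigma_0)<0$.
\item[(b)] If $\theta<\infty$ and $\lambda_{d-1}(A)+\theta\lambda_d(A)>0$, then $\varphi(A)>0$.
\item[(c)] If $0<1/K\le\theta$ and $\varphi(A)>0$, then $K\lambda_1(A)+\lambda_d(A)\ge0$.
\end{enumerate}
\end{lemma}

Thus $\lambda_{d-1}+\theta\lambda_d$ has the largest bumps among functionals of index $\theta$.
In the plane, (b) and (c) involve the same eigenvalues, which is why one index classifies all functionals there.

\subsection{Honest certificates}

\begin{definition}
A \emph{bump hunter} maps each sample to a family of closed dyadic cubes in $\R^d$.
It is \emph{honest} if, for every sample size and every $C^2$ density $f$, all the reported cubes meet $\B^\phi(f)$ with probability at least $1-\alpha$.
It is \emph{consistent} if, for every $C^2$ density $f$, each dyadic cube on which $\phi[f]<0$ is reported with probability tending to one.
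\end{definition}

For quantitative questions we fix the cube $Q=[0,1]^d$.
Let $\N$ be the set of all $C^2$ densities $g$ with $\phi[g]>0$ on $Q$.
A \emph{certificate} is a possibly randomized test $T$ such that $\E_gT\le\alpha$ for all $g\in\N$.
The outcome $T=1$ asserts that $Q$ meets the bump.
By mollification, requiring validity only for $C^\infty$ densities gives the same certificates.

Fix $L\ge1$. For $0<\tau\le1/2$, the densities with a \emph{bump of height $\tau$} form the class
\[
\F_\tau=\{f\text{ a }C^2\text{ density}:\ \phi[f]\le-\tau,\ \|D^2f\|\le L\tau,\ f\le L\ \text{ on }Q\}.
\]
Let $\F_\tau^+$ consist of the members with $f\ge1/L$ on $[-1,2]^d$.
For Hessian functionals and the mean curvature, it is nonempty when $L$ is large and $\tau$ is small.
These bounds are used only to measure power. None is imposed on $\N$.

We write $n^*(\F)$ for the least sample size at which some certificate has $\E_fT\ge1-\alpha$ for all $f\in\F$, and $n^*(f)=n^*(\{f\})$.
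Constants $c,C>0$ may depend on $d,\phi,L,\alpha$ and other fixed parameters, but not on $\tau$ or the sample size.

\subsection{A multiscale test}
\label{sec:test}

Partition $Q$ into the dyadic cubes of side $2^{-j}$, called cubes of level $j$.
Let $P_j$ replace a function by its averages over them.
This is the orthogonal projection in $L^2(Q)$ whose kernel $k_j(x,y)$ is $2^{jd}$ if $x,y$ lie in a common cube of the partition, and $0$ otherwise.
The norm and inner product of $L^2(Q)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$.

The test splits $2n$ observations in two.
With $X_{n+1},\dots,X_{2n}$ it fits a pilot density that has a bump.
Precisely, for a fixed level $j_1$, it takes $\hat f\in\F_\tau$ minimizing
$\|P_{j_1}\hat f-n^{-1}\sum_{i>n}k_{j_1}(X_i,\cdot)\|_2$
up to an error $n^{-1/2}$.
A countable set of candidates suffices, so the choice is measurable.
With the other half it computes
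\[
U_j=\frac1{n(n-1)}\sum_{\substack{i,i'\le n\\ i\ne i'}}
\bigl\langle k_j(X_i,\cdot)-P_j\hat f,\;k_j(X_{i'},\cdot)-P_j\hat f\bigr\rangle .
\]
It certifies the bump if $U_j\le e_j/2$ for all $j\ge0$, where
\begin{equation}
\label{eq:thresholds}
e_j=c_1\tau^2+z_j(1+|j-j_*|)+z_j^2,\qquad z_j=C_1\,2^{jd/2}/n .
\end{equation}
The constants $c_1,C_1$ and the levels $j_1,j_*$ will be chosen below.
Only finitely many levels need inspection, since $U_j\le L^2$ once no two observations share a cube.

These are multiscale chi-square statistics in the manner of Ingster~\cite{Ingster}, combined with sample splitting as in Robins and van der Vaart~\cite{RV}.
The difficulty is to show that a good fit of the histograms forces a bump in the density.

\section{Asymptotics}
\label{sec:asymptotics}

\subsection{Impossibility}

It is a familiar idea that thin walls of negligible mass can erase the modes of a multivariate density.
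Suitably shaped walls erase much more: they leave at most one direction of concavity at each point.

\begin{lemma}
\label{lm:walls}
The $C^\infty$ densities $g$ with $\lambda_{d-1}(D^2g)>0$ on $Q$ are dense, in the $L^1$ norm, in the set of all densities.
\end{lemma}

An argument of Bahadur--Savage type~\cite{BS} turns such approximations into impossibility results.

\begin{proposition}
\label{pr:impossible}
For every sample size, every certificate satisfies $\E_fT\le\alpha$ in each of these cases:
\begin{enumerate}
\item[(a)] $\phi$ is a Hessian functional with $\theta=0$, and $f$ is any density.
\item[(b)] $\phi$ defines convex dips, and $f$ is any density.
\item[(c)] $d=2$, $\phi$ defines Gaussian bumps, and $f$ is any $C^2$ density with $\partial_2^2f<0$ on $Q$.
\end{enumerate}
\end{proposition}

Case (a) includes concave bumps. Case (c) includes every density with negative definite Hessian on $Q$.

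\subsection{Upper bounds}

\subsubsection{Contact estimates}

Let $Q'=[1/4,3/4]^d$.
We use the weak Harnack inequality in the following form, obtained from~\cite[Theorem~9.22]{GT} by chaining balls.

\begin{lemma}[Krylov and Safonov; see~\cite{GT}]
\label{lm:harnack}
Let $v\in C^2(Q)$ be nonnegative with $\tr(G(x)D^2v(x))\le0$, where $G$ is a measurable symmetric matrix field with $I\le G\le\Lambda I$.
Then $\int_{Q'}v^{\eps_0}\le C_0(\inf_{Q'}v)^{\eps_0}$, where $\eps_0\in(0,1)$ and $C_0$ depend only on $d$ and $\Lambda$.
\end{lemma}

The value of $\eps_0$ plays no role. The rates are governed by a different exponent.
For $1\le k\le d-1$ and $K>0$, put
\[
\Gamma_{k,K}=\{A:K\lambda_k(A)+\lambda_d(A)\ge0\},
\qquad
\Phi(s)=(1-s)_+^k(1+Ks)^{d-k}.
\]
This cone is stable under adding positive semidefinite matrices, and $\lambda_k\ge0$ on it.
Call $\eps\in(0,1)$ \emph{admissible} for $\Gamma_{k,K}$ if $\int_0^1\Phi'(s)s^{-\eps}\,ds\le0$.
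The integral equals $-1$ at $\eps=0$, so all small $\eps$ are admissible.
For $k=d-1$ we have $\Phi'(s)=(1-s)^{d-2}(K-d+1-dKs)$, and the integral equals
\[
\mathrm{Beta}(1-\eps,d-1)\,\frac{(d-1)\{\eps(K+1)-d\}}{d-\eps}.
\]
Consequently,
\begin{equation}
\label{eq:eps}
\eps=\frac d{K+1}\quad\text{is admissible for }\Gamma_{d-1,K}\text{ whenever }K>d-1 .
\end{equation}

For $v\in C^2(Q)$ and $x$ interior to $Q$, let $\Theta(x)$ be the least $b\ge0$ such that
\[
v(y)\ge v(x)+\nabla v(x)\cdot(y-x)-\tfrac b2|y-x|^2\qquad\text{for all }y\in Q.
\]

\begin{lemma}
\label{lm:tail}
Let $\eps$ be admissible for $\Gamma_{k,K}$.
If $v\in C^2(Q)$ is nonnegative and $-D^2v\in\Gamma_{k,K}$ on $Q$, then
\[
|\{\Theta>t\}\cap Q'|\le C\Bigl(\frac1t\int_Qv\Bigr)^{\eps}\qquad\text{for all }t>0 .
\]
\end{lemma}

In the plane, the exponent~\eqref{eq:eps} is the one conjectured in~\cite{ASS} and established in~\cite{NT}.
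We include a proof because we need a local endpoint bound in terms of $\int v$ for these particular cones.

\subsubsection{A maximum principle for histograms}

Given an admissible $\eps$, set
\[
\sigma=\frac{2\eps}{1-\eps},\qquad a=\frac{2\eps}{2\eps+d},\qquad J=\lceil\sigma^{-1}\log_2(1/\tau)\rceil .
\]
A positive sequence $(e_j)_{j\ge0}$ is \emph{regular} if $e_{j+1}\le2^de_j$ for all $j$.
The thresholds~\eqref{eq:thresholds} are regular because $d\ge2$.
The next result is the core of the upper bound.

\begin{proposition}
\label{pr:max}
Let $\eps$ be admissible for $\Gamma_{k,K}$, and let $\eta\in(0,1)$.
There is $c_0>0$, depending only on $d,K,\eps,L,\eta$, with the following property.
Let $0<\tau\le1/2$, and let $(e_j)$ be regular with
\begin{equation}
\label{eq:small}
\sum_{j=0}^J\bigl(\tau^{-2}2^{-j\sigma}e_j\bigr)^a\le c_0 .
\end{equation}
If $w\in C^2(Q)$ satisfies $w\ge-L$ and $D^2w+L\tau I\in\Gamma_{k,K}$ on $Q$, and $\|P_jw\|_2^2\le e_j$ for all $j\ge0$, then $w\le\eta\tau$ on $Q'$.
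\end{proposition}

We apply it to the difference between a null density and the pilot.
The bound $w\ge-L$ then comes from the nonnegativity of densities, and it is the reason why the sum in~\eqref{eq:small} stops at $J$.
Call $(e_j)$ \emph{separating} if, for all $f\in\F_\tau$ and $g\in\N$, some $j$ satisfies $\|P_j(g-f)\|_2^2>e_j$.

\begin{proposition}
\label{pr:separation}
For $c_0$ small enough, independently of $\tau$, a regular sequence is separating in each of these cases:
\begin{enumerate}
\item[(a)] $\phi$ is a Hessian functional with $\{\varphi>0\}\subset\Gamma_{k,K}$, and~\eqref{eq:small} holds for a fixed admissible $\eps$.
\item[(b)] $\phi$ is the Laplacian or the mean curvature, and $e_0\le c_0\tau^2$.
\end{enumerate}
\end{proposition}

\subsubsection{Stochastic error}

\begin{proposition}
\label{pr:test}
For every $c_1>0$ there are $C_1$, $j_1$ and $C$ such that the following holds for all $\tau$ and $j_*$.
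If $n\ge C\tau^{-2}$ and the thresholds~\eqref{eq:thresholds} are separating, then the test of Section~\ref{sec:test} is a certificate with power at least $1-\alpha$ on $\F_\tau$.
\end{proposition}

\subsection{Lower bounds}

When $\theta>0$, the crest of a thin wall is itself a bump, so walls no longer help.
Pits still do.
We first make the density slightly convex, and then dig many narrow pits at random, so that its expectation is the original density.
A pit of depth profile $|x|^{1-1/\theta}$ is the steepest power law that creates no bump.

The pits have depth of order one and cover a fraction $\tau$ of the cube.
This allows a radius $r\asymp\tau^{(1/\theta+1-d)/(2d)}$.
They escape detection while $n\tau r^{d/2}$ is small, which leads to the exponent
\[
\gamma(\theta)=\max\Bigl\{2,\ \frac{1/\theta+5-d}4\Bigr\}.
\]

\begin{proposition}
\label{pr:lower}
Let $\tau$ be small enough and $f\in\F_\tau^+$.
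For a Hessian functional with $\theta>0$, we have $n^*(f)\ge c\tau^{-\gamma(\theta)}$.
For the mean curvature, $n^*(f)\ge c\tau^{-2}$.
\end{proposition}

\subsection{Main results}

The preceding results combine into a dichotomy with no intermediate case.

\begin{theorem}
\label{th:dichotomy}
For a Hessian functional in dimension $d\ge2$, the following are equivalent:
\begin{enumerate}
\item[(i)] The functional is strictly negative on a straight ridge: $\varphi(\Sigma_0)<0$.
\item[(ii)] There is an honest and consistent bump hunter.
\item[(iii)] For some sample size and some density, some honest bump hunter reports some fixed cube with probability greater than $\alpha$.
\end{enumerate}
\end{theorem}

They also give the cost of certification.
The lower bounds below hold at each individual density, whereas the upper bounds are attained by one test for the whole class.

\begin{theorem}
\label{th:rates}
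For all small enough $\tau$ and all $f\in\F_\tau^+$:
\begin{enumerate}
\item[(a)] For the Laplacian and the mean curvature, in every dimension,
\[
c\tau^{-2}\le n^*(f)\le n^*(\F_\tau)\le C\tau^{-2}.
\]
\item[(b)] Let $\phi$ be any planar Hessian functional of index $\theta>0$, or $\lambda_{d-1}+\theta\lambda_d$ with $\theta>0$ in any dimension. If $\theta\ne1/(d+3)$, then
\[
c\tau^{-\gamma(\theta)}\le n^*(f)\le n^*(\F_\tau)\le C\tau^{-\gamma(\theta)} .
\]
If $\theta=1/(d+3)$, the same holds with an extra factor $\log^{4+d/2}(1/\tau)$ in the upper bound.
\item[(c)] For every Hessian functional with $\theta>0$, there is $\gamma'=\gamma'(d,\theta)<\infty$ such that
$c\tau^{-\gamma(\theta)}\le n^*(f)\le n^*(\F_\tau)\le C\tau^{-\gamma'}$.
\end{enumerate}
\end{theorem}

In the plane, $\lambda_1+\theta\lambda_2$ interpolates between the Laplacian bump ($\theta=1$) and the concave bump ($\theta=0$).
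The parametric order $\tau^{-2}$ persists for all $\theta>1/5$.
It becomes $\tau^{-3}$ at $\theta=1/9$ and $\tau^{-4}$ at $\theta=1/13$, and the exponent diverges as the bump approaches the concave one.

\section{Application}
\label{sec:application}

For the Laplacian there is a fully explicit procedure that searches a whole window.
It is a radial counterpart of the monotonicity test in~\cite{DW}, based on the fact that spherical averages of a subharmonic function increase with the radius.

Fix a closed cube $\Omega$ containing the origin.
For $n\ge2$, let $h=(\log n/n)^{1/(d+6)}$, and let $m$ be the number of points in the grid $h\mathbb Z^d\cap\Omega$.
For each grid point $x$, let $N_x$ count the observations within distance $h$ of $x$, and put
\[
S_x=\sum_{|X_i-x|\le h}\Bigl(\frac12-\frac{|X_i-x|^d}{h^d}\Bigr),
\qquad
\hat\B_n=\Bigl\{x:S_x>\sqrt{\tfrac12N_x\log(m/\alpha)}\Bigr\}.
\]
As in~\cite{CF}, $A\oplus r$ is the set of points within distance $r$ of $A$.

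\begin{theorem}
\label{th:laplace}
For every $n\ge2$ and every $C^2$ density $g$,
\begin{equation}
\label{eq:honest}
\Prob_g\bigl(\hat\B_n\subset\B^\Delta(g)\oplus h\bigr)\ge1-\alpha .
\end{equation}
Now let $f$ be a positive $C^3$ density such that $\B^\Delta(f)$ lies in the interior of $\Omega$, and $\nabla\Delta f\ne0$ wherever $\Delta f=0$.
There are $c,C>0$, depending on $f$, such that:
\begin{enumerate}
\item[(a)] $\Prob_f(\B^\Delta(f)\subset\hat\B_n\oplus Ch)\to1$.
\item[(b)] Any closed set estimators $\tilde\B_n$ that satisfy~\eqref{eq:honest} for all $C^2$ densities, with $ch$ in place of $h$, have
$\limsup_n\Prob_f(\B^\Delta(f)\subset\tilde\B_n\oplus ch)\le\alpha$.
\end{enumerate}
\end{theorem}

In the basketball example, with confidence $1-\alpha$, every reported spot lies within the known distance $h$ of the player's true Laplacian bump.
The order of $h$ is the one obtained by balancing the Hausdorff bound of~\cite[Section~3.1]{CF} for a $C^3$ density.
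By (b), further smoothness of $f$ does not improve the resolution that can be guaranteed.

\section{Discussion}
\label{sec:discussion}

Concavity is the most literal multivariate reading of Good and Gaskins' definition, but it loses the assumption-free inference available on the line.
Laplacian and mean curvature bumps were proposed in~\cite{CF} because they display ridges.
Theorem~\ref{th:dichotomy} shows that, among Hessian functionals, detecting ridges is exactly what makes honest inference possible.
Theorem~\ref{th:rates} adds that one can move a long way from the Laplacian towards concavity without losing the parametric rate.

Our negative results do not contradict the consistency of plug-in estimators at a fixed density, nor inference for the smoothed density.
They show that a finite-sample claim about a true concave bump must rest on a prior restriction, such as a known bound on derivatives.

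Three matters are left open.
We have not determined the logarithmic factor at $\theta=1/(d+3)$.
For $d\ge3$, the exact exponent of functionals such as $\lambda_1+\theta\lambda_d$ with small $\theta$ is only bracketed by Theorem~\ref{th:rates}(c).
Finally, the constants in the general test pass through the weak Harnack inequality, so that test is not calibrated for practical use in the way the procedure of Section~\ref{sec:application} is.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Impossibility}

\begin{proof}[Proof of Lemma~\ref{lm:index}]
By continuity, $\varphi$ is nondecreasing in the semidefinite order, and $\varphi(0)=0$.
Hence $\varphi(\Sigma_0)\le0$, and for $t\ge0$ we have $\varphi(\Sigma_t)\le0$ exactly when $t\le\theta$.
If $\varphi(\Sigma_0)<0$, then $\theta>0$ by continuity.
If $\varphi(\Sigma_0)=0$, then $\varphi(\Sigma_t)=\varphi((1+t)\Sigma_0+tI)>0$ for $t>0$.
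This proves (a).

Now take $A=\diag(\lambda_1,\dots,\lambda_d)$.
In (b) we have $\lambda_{d-1}>0$, so there is $b>0$ with $\lambda_d\ge-b$ and $t:=\lambda_{d-1}/b>\theta$.
Then $A\ge b\Sigma_t$ and $\varphi(A)>0$.
For (c), if $K\lambda_1+\lambda_d<0$, then $\lambda_d<0$ and $A\le|\lambda_d|\Sigma_{1/K}$, so $\varphi(A)\le0$.
\end{proof}

In the next two proofs, $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $Q$ and supported in $[-1,2]^d$.

\begin{proof}[Proof of Lemma~\ref{lm:walls}]
For $\Lambda>0$, define the smooth periodic functions
\[
u(s)=(\sin^2s+e^{-2\Lambda}\cos^2s)^{1/2},\qquad S=-\Lambda^{-1}\log u .
\]
Then $0\le S\le1$. Since $u\ge|\sin s|$, the mean of $S$ is at most $\Lambda^{-1}\log2$.
The identity $u''+u=e^{-2\Lambda}u^{-3}$ gives
\[
S''=\Lambda S'^2+\Lambda^{-1}\bigl(1-e^{\Lambda(4S-2)}\bigr).
\]
On $\{S\le1/3\}$, therefore, $S''$ has a positive lower bound and $S'^2/S''\le1/\Lambda$.

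Say that a smooth function $F$ has property $(k)$ if the leading $k\times k$ block $F_k$ of its Hessian has at least $k-1$ positive eigenvalues at every point of $Q$.
Property $(1)$ is void.
We show that, for $k<d$, adding a smooth nonnegative function of arbitrarily small integral turns property $(k)$ into property $(k+1)$.

Choose $b>0$ with $F_k+\frac23bI>0$ on $Q$. Put $q=b(1+x_1^2+\dots+x_k^2)$ and
\[
G=F+\chi\,S(x_{k+1}/\delta)\,q,\qquad0<\delta\le1 .
\]
The added integral is at most $Cb/\Lambda$.
At points of $Q$ where $S\ge1/3$, the block $G_k=F_k+2bSI$ is positive definite, so $G_{k+1}$ has at least $k$ positive eigenvalues.

Where $S\le1/3$, the last diagonal entry of $G_{k+1}$ is $\delta^{-2}S''q+O(1)$, which is positive for small $\delta$.
The rest of the last column is $\delta^{-1}S'\nabla q+O(1)$, with the gradient taken in $x_1,\dots,x_k$.
Since $|\nabla q|^2\le4bq$, the Schur complement of that entry is
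\[
F_k+2bSI-\frac{S'^2}{S''q}\nabla q\nabla q^\top+O(\delta)\ \ge\ F_k-\Bigl(\frac{4b}\Lambda+O(\delta)\Bigr)I,
\]
uniformly for fixed $\Lambda$.
If $k\ge2$, then $\lambda_{k-1}(F_k)$ has a positive minimum on $Q$.
Taking $\Lambda$ large and then $\delta$ small, the complement has at least $k-1$ positive eigenvalues.
Hence $G_{k+1}$ has at least $k$.

Start from a smooth density close to the given one, apply this step $d-1$ times, and normalize.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:impossible}]
For $n$ observations, $|\E_fT-\E_gT|\le n\int|f-g|$.
It thus suffices to show that $f$ lies in the $L^1$ closure of $\N$.
In all three cases, normalizing a function does not change the sign of $\phi$.
Case (a) follows from Lemmas~\ref{lm:walls} and~\ref{lm:index}(b).

(b) We may assume that $f$ is smooth and positive.
Let $q$ be a small positive multiple of $5-x_2^2$, so that $0<q<f$ on $[-1,2]^d$.
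Choose $\eta\in(0,1)$ with $(1-t)\partial_2^2f+t\partial_2^2q<0$ on $Q$ for $1-\eta\le t\le1$.
Take a smooth periodic $S$ with values in $[0,1]$, arbitrarily small mean, and $S''>0$ on $\{S\le1-\eta\}$.
Its graph is a long, shallow, strictly convex valley that climbs steeply to a narrow cap.
The function $g=f+\chi S(x_1/\delta)(q-f)$ is positive and close to $f$ in $L^1$.
At points of $Q$ where $S\ge1-\eta$, we have $\partial_2^2g<0$.
At the others, $\partial_1^2g=\delta^{-2}S''(q-f)+O(\delta^{-1})<0$ for small $\delta$.
So $\lambda_d(D^2g)<0$ on $Q$.

(c) On $Q$, the function $\kappa=-e^{-x_2}\partial_2^2f$ takes values in an interval $[\kappa_0,\kappa_1]\subset(0,\infty)$.
Take a smooth periodic $S\ge0$ with nondegenerate critical points and no critical value in $[\kappa_0,\kappa_1]$, such that $S''\ge0$ where $S\le\kappa_1$ and $S''\le0$ where $S\ge\kappa_0$.
A long convex valley followed by a narrow spike with straight sides and a concave cap has these properties, with arbitrarily small mean.
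Then $S''(S-t)-S'^2<0$ for all $t\in[\kappa_0,\kappa_1]$, uniformly by compactness.
For $g=f+\chi S(x_1/\delta)e^{x_2}$ and small $\delta$,
\[
\delta^2\det D^2g=e^{2x_2}\{S''(S-\kappa)-S'^2\}+O(\delta)<0\quad\text{on }Q .\qedhere
\]
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lm:tail}]
By homogeneity, assume $\int_Qv=1$.
Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $Q'$ and supported in the interior of $Q$.
For $b>0$ and $y\in Q$, let
\[
v_b(y)=\min_{x\in Q}\{v(x)+\tfrac b2|x-y|^2\}.
\]
Then $0\le v_b\le v$, and $v_b-\frac b2|y|^2$ is concave and Lipschitz.
For almost every $y$, the minimizer $x(y)$ is unique and
\[
y-x(y)=\nabla v_b(y)/b,\qquad|y-x(y)|^2\le2v(y)/b .
\]
Taylor's formula and an integration by parts give
\begin{equation}
\label{eq:taylor}
\int_Q\psi(x(y))\,dy\ge\int\psi+\frac1b\int v_b\,\Delta\psi-\frac Cb\ge\int\psi-\frac Cb .
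\end{equation}

If $\psi(x(y))>0$, then $x=x(y)$ is an interior minimizer.
Hence $y=x+\nabla v(x)/b$ and $\Theta(x)\le b$.
On $\{\Theta\le b\}$, the matrix $I+D^2v/b$ is positive semidefinite.
With $\mu=\lambda_k(-D^2v)\ge0$, it has $k$ eigenvalues at most $1-\mu/b$, and the others are at most $1+K\mu/b$.
Its determinant is therefore at most $\Phi(\mu/b)$.
By the area formula, the left side of~\eqref{eq:taylor} is at most $\int_{\{\Theta\le b\}}\psi\,\Phi(\mu/b)$. Thus
\[
\int\psi\,\bigl\{1-\mathbf 1_{\{\Theta\le b\}}\Phi(\mu/b)\bigr\}\le\min\{1,C/b\}.
\]
Multiply by $b^{\eps-1}$ and integrate over $0<b<t$. Since $0<\eps<1$ and $\Phi\ge0$, we get
\[
\frac{t^\eps}\eps\int_{\{\Theta>t\}}\psi+\int_{\{\Theta\le t\}}\psi\,I_\mu(t)\le C,
\qquad
I_\mu(t)=\int_0^t\{1-\Phi(\mu/b)\}\,b^{\eps-1}db .
\]

It remains to show that $I_\mu(t)\ge0$, which is clear for $\mu=0$.
As $\Phi$ is log-concave on $[0,1)$ with $\Phi(0)=1$, the set $\{s\ge0:\Phi(s)\ge1\}$ is an interval containing $0$.
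For $\mu>0$, the function $I_\mu$ therefore starts at $0$, increases, and then possibly decreases.
Its limit is
\[
I_\mu(\infty)=\mu^\eps\int_0^\infty\{1-\Phi(s)\}s^{-\eps-1}ds=-\frac{\mu^\eps}\eps\int_0^1\Phi'(s)s^{-\eps}ds\ge0 .
\]
Hence $I_\mu\ge0$ throughout.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:max}]
Write $\omega_j=\tau^{-2}2^{-j\sigma}e_j$.
Let $\eps_0,C_0$ be given by Lemma~\ref{lm:harnack} for $\Lambda=1+dK$, and fix $M>2$ such that
\begin{equation}
\label{eq:M}
C_0(4M)^{1-\eps_0}\le(M-2)|Q'| .
\end{equation}
Below, $C$ may depend on $M$ and $\eta$, but not on $c_0$.
Suppose that $w>\eta\tau$ somewhere on $Q'$.

\emph{Step 1: zooming in near a maximum.}
Let $\rho$ be the distance to $\partial Q$ in the maximum norm.
Let $x_0$ maximize $\rho^dw$ on $Q$, and put $\rho_0=\rho(x_0)$ and $w_0=w(x_0)$. Then
\[
w_0\ge\rho_0^dw_0>4^{-d}\eta\tau .
\]
Fix $\beta\in(0,1)$ with $(1-\beta)^{-d}\le1+1/(2M)$ and $MLd\beta^2\le4^{-d}\eta$.
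Take $s=2^{-l}$ in $(\beta\rho_0/2,\beta\rho_0]$.
Let $R\subset Q$ be a cube of side $s$, made of cubes of level $l+2$, whose concentric half contains $x_0$.
On $R$ we have $\rho\ge(1-\beta)\rho_0$, so $w\le(1+1/(2M))w_0$.

Map $Q$ onto $R$ by a translation and dilation $y\mapsto x$, and define on $Q$
\[
\tilde w(y)=\frac{Mw(x)}{w_0},\qquad
v(y)=M+1-\tilde w(y)-\frac{ML\tau}{2w_0}|x-x_0|^2 .
\]
The subtracted quadratic lies in $[0,1/2]$. Using $w\ge-L$, we obtain
\begin{equation}
\label{eq:v}
0\le v\le C/\tau,\quad\inf_{Q'}v\le1,\quad|v+\tilde w-M|\le1,\quad-D^2v\in\Gamma_{k,K}.
\end{equation}
By regularity and the bound $w_0s^d\ge(\beta/8)^d\eta\tau$, for every $j\ge0$,
\begin{equation}
\label{eq:zoom}
\|P_j\tilde w\|_2^2\le\frac{M^2}{w_0^2s^d}\,e_{l+j+2}\le\frac{4^dM^2}{w_0^2s^{2d}}\,e_j\le C\tau^{-2}e_j .
\end{equation}

\emph{Step 2: $v$ has mass at large heights.}
For small $c_0$, \eqref{eq:zoom} gives $\|P_2\tilde w\|_2\le C\omega_0^{1/2}\le|Q'|$.
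Since $Q'$ is a union of cubes of level $2$, \eqref{eq:v} yields
\[
\int_Qv\le M+2,\qquad\int_{Q'}v\ge(M-1)|Q'| ,
\]
where the second bound uses $v\ge M-\tilde w$.
If $A\in\Gamma_{k,K}$ and $e$ is a unit eigenvector for $\lambda_1(A)$, then
$\tr((I+dKee^\top)A)\ge d(\lambda_d+K\lambda_1)\ge0$.
Hence Lemma~\ref{lm:harnack} applies to $v$.
With~\eqref{eq:M}, it gives $\int_{Q'}\min\{v,4M\}\le(M-2)|Q'|$. Consequently,
\begin{equation}
\label{eq:mass}
\int_{Q'}(v-4M)_+\ge|Q'| .
\end{equation}

\emph{Step 3: large values are visible in the histograms.}
Let $H\ge4M$ and $r=2\sqrt d\,2^{-j}$, where $j\ge j_0(d)$ ensures $r\le1/4$.
Suppose that $y\in Q'$, $v(y)>H$ and $\Theta(y)\le H/r^2$.
Then $v\ge H/2$ on a half ball of radius $r$ centred at $y$, namely one on which the tangent plane is at least $v(y)$.
This half ball contains a cube of level $j$, and on that cube
\[
|P_j\tilde w|\ge H/2-M-1\ge H/8 .
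\]
By Chebyshev's inequality and~\eqref{eq:zoom}, the points within distance $r$ of such cubes have measure at most $CH^{-2}\tau^{-2}e_j$.
Lemma~\ref{lm:tail} controls the points with $\Theta>H/r^2$, so
\[
|\{v>H\}\cap Q'|\le C(4^{-j}/H)^\eps+CH^{-2}\tau^{-2}e_j .
\]

\emph{Step 4: summing over heights.}
Take $H_i=4M2^{i\sigma}$ and $j=i+q$ with $q\ge j_0$.
Since $\sigma(1-\eps)=2\eps$ and $e_{i+q}\le2^{dq}e_i$,
\[
H_i\,|\{v>H_i\}\cap Q'|\le C\bigl(2^{-2\eps q}+2^{dq}\omega_i\bigr).
\]
By~\eqref{eq:v}, the left side vanishes for $i>J+C$.
For $J<i\le J+C$ we have $\omega_i\le C\omega_J$.
Thus, for small $c_0$, all the relevant $\omega_i$ are at most $1$.
Choosing $q=j_0+\lceil(2\eps+d)^{-1}\log_2(1/\omega_i)\rceil$ bounds the right side by $C\omega_i^a$. Therefore
\[
\int_{Q'}(v-4M)_+\le\sum_{i\ge0}(H_{i+1}-H_i)\,|\{v>H_i\}\cap Q'|\le C\sum_{i=0}^J\omega_i^a\le Cc_0 .
\]
For small $c_0$, this contradicts~\eqref{eq:mass}.
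\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:separation}]
Suppose that $f\in\F_\tau$ and $g\in\N$, and that $w=g-f$ has $\|P_jw\|_2^2\le e_j$ for all $j$.
Note that $w\ge-L$ on $Q$.

(a) By uniform continuity, choose $\eta\in(0,1)$ such that $\varphi(A+128\eta I)\le\varphi(A)+1/2$ whenever $\|A\|\le L$.
As $D^2w+L\tau I\ge D^2g\in\Gamma_{k,K}$, Proposition~\ref{pr:max} gives $w\le\eta\tau$ on $Q'$.

Let $z$ be the centre of $Q$, and fix a dyadic cube contained in the ball of radius $1/8$ around $z$.
The average of $w$ over it is at least $-C\sqrt{e_0}$, and this is at least $-\eta\tau$ for small $c_0$.
The function $w-64\eta\tau|x-z|^2$ is thus at least $-2\eta\tau$ at some point of $Q'$, and at most $-3\eta\tau$ on $\partial Q'$.
At an interior maximum we get $D^2g\le D^2f+128\eta\tau I$. Hence, at that point,
\[
\varphi(D^2g)\le\tau\,\varphi(D^2f/\tau+128\eta I)\le-\tau/2,
\]
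which contradicts $g\in\N$.

(b) Let $b(\xi)=\xi$ for the Laplacian and $b(\xi)=\xi/\sqrt{1+|\xi|^2}$ for the mean curvature.
Put $Z=b(\nabla g)-b(\nabla f)$ and $E=Z\cdot\nabla w$. Then, on $Q$,
\begin{equation}
\label{eq:structure}
\dv Z\ge\tau,\qquad|Z|^2\le E,\qquad|\nabla w|\le C(|Z|+E).
\end{equation}
For the Laplacian this is immediate.
For the mean curvature, use $(1+|\xi|^2)^{-3/2}I\le Db(\xi)\le I$.
The upper bound gives $|Z|^2\le E$.
The bounds on $f$ and $D^2f$ imply $|\nabla f|\le C$, so the lower bound gives $E\ge c\min\{|\nabla w|^2,|\nabla w|\}$.
The last inequality in~\eqref{eq:structure} follows.

Let $p=1+1/d$.
Let $R$ be a dyadic cube of side $s$ whose concentric triple $3R$ lies in $Q$, and put $\beta=s^{-d/p}\|w\|_{L^p(2R)}$.
This is positive because $\dv Z>0$.
Take a cutoff $0\le\psi\le1$, equal to $1$ on $R$ and supported in $2R$, with $|\nabla\psi|\le C/s$.
Following the truncation method of Boccardo and Gallou\"et~\cite{BG}, let
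\[
G(t)=\int_{-\infty}^{t/\beta}(1+|u|)^{-p}du .
\]
Then $0\le G\le C$ and $\int_{2R}1/G'(w)\le C\beta s^d$.
Integrating $\psi^2G(w)\dv Z\ge0$ by parts gives $\int\psi^2G'(w)E\le Cs^{-1}\int\psi|Z|$.
By the Cauchy--Schwarz inequality and~\eqref{eq:structure}, $(\int\psi|Z|)^2\le C\beta s^{d-1}\int\psi|Z|$. That is,
\begin{equation}
\label{eq:flux}
\int\psi|Z|\le C\beta s^{d-1}.
\end{equation}
For the mean curvature, we also integrate $\psi^2(w+L)\dv Z\ge0$ by parts. Since $|Z|\le2$,
\[
\int\psi^2E\le Cs^{-1}\Bigl(\int_{2R}|w|+\int\psi|Z|\Bigr)\le C\beta s^{d-2}.
\]
For the Laplacian, $Z=\nabla w$ and~\eqref{eq:flux} suffices. In both cases,
\[
\int_R|\nabla w|\le C\beta s^{d-2}\le Cs^{-2}\|w\|_{L^p(2R)}.
\]

For $2^{-j}\le s$, apply the Sobolev--Poincar\'e inequality on each cube of level $j$ in $R$ and sum.
This gives $\|w-P_jw\|_{L^p(R)}\le C2^{-j/(d+1)}\int_R|\nabla w|$.
As $p\le2$ and $e_j\le2^{jd}e_0$,
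\[
\|w\|_{L^p(R)}\le C2^{-j/(d+1)}s^{-2}\|w\|_{L^p(2R)}+2^{jd/2}\sqrt{e_0}.
\]
Let $\kappa=d(d+1)$. Taking $2^j$ to be a large constant multiple of $s^{-2(d+1)}$, we obtain
\begin{equation}
\label{eq:absorb}
s^\kappa\|w\|_{L^p(R)}\le4^{-d}2^{-\kappa-1}s^\kappa\|w\|_{L^p(2R)}+C\sqrt{e_0}.
\end{equation}
Let $S<\infty$ be the supremum of the left side over all dyadic $R$ with $3R\subset Q$.
Each $2R$ is a union of $4^d$ such cubes of side $s/2$.
Hence~\eqref{eq:absorb} gives $S\le S/2+C\sqrt{e_0}$.
Finally, apply~\eqref{eq:flux} with $R=[1/4,1/2]^d$:
\[
\tau\int\psi^2\le\int\psi^2\dv Z\le C\int\psi|Z|\le CS\le C\sqrt{e_0}.
\]
This is impossible if $e_0\le c_0\tau^2$ with $c_0$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:test}]
Condition on the pilot $\hat f$, and let the observations have density $g$.
Put $\delta_j=P_j(g-\hat f)$, $E_j=\|\delta_j\|_2^2$ and $Z_i=k_j(X_i,\cdot)-P_jg$. Then
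\[
U_j=E_j+\frac2n\sum_i\langle Z_i,\delta_j\rangle+\frac1{n(n-1)}\sum_{i\ne i'}\langle Z_i,Z_{i'}\rangle,
\]
and the two sums are centred and uncorrelated.
Since $\langle Z_1,Z_2\rangle$ is the doubly centred version of $k_j(X_1,X_2)$, its second moment is at most $\E k_j(X_1,X_2)^2=2^{jd}\|P_jg\|_2^2$. Hence
\begin{equation}
\label{eq:variance}
\Var U_j\le\frac4n\int_Q\delta_j^2\,P_jg+\frac{4\cdot2^{jd}}{n^2}\|P_jg\|_2^2 .
\end{equation}

\emph{Level.}
Let $g\in\N$. Since $\hat f\in\F_\tau$, some $j$ has $E_j>e_j\ge\max\{z_j,z_j^2\}$.
We have $P_jg\le L+2^{jd/2}E_j^{1/2}$ and $\|P_jg\|_2^2\le2L^2+2E_j$.
By Chebyshev's inequality and~\eqref{eq:variance}, for $C_1\ge1$,
\[
\Prob_g(U_j\le e_j/2)\le C\Bigl(\frac1{nE_j}+\frac{2^{jd/2}}{nE_j^{1/2}}+\frac{2^{jd}}{n^2E_j^2}+\frac{2^{jd}}{n^2E_j}\Bigr)\le\frac C{C_1}.
\]
Here $C$ depends only on $L$, so the bound is at most $\alpha$ for large $C_1$.

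\emph{Power.}
Let $g=f\in\F_\tau$ and $u=f-\hat f$.
Since $\|D^2u\|\le2L\tau$, comparison with a tangent plane gives $|\nabla u|\le C(\|u\|_2+\tau)$ on $Q$.
Hence $\|u-P_{j_1}u\|_2\le C2^{-j_1}(\|u\|_2+\tau)$.
For a large fixed $j_1$, this implies
\[
\|u\|_2\le2\|P_{j_1}u\|_2+\sqrt{c_1}\,\tau/4 .
\]
The empirical histogram has mean squared error at most $2^{j_1d}/n$, so $\E\|P_{j_1}u\|_2\le Cn^{-1/2}$ by the choice of $\hat f$.
For $n\ge C\tau^{-2}$, we thus have $\|u\|_2^2\le c_1\tau^2/4$ with probability at least $1-\alpha/2$.
On that event, $E_j\le e_j/4$ for all $j$.
Using $f\le L$ in~\eqref{eq:variance}, the conditional probability that the test fails is at most
\[
C\sum_{j\ge0}\Bigl(\frac1{ne_j}+\frac{2^{jd}}{n^2e_j^2}\Bigr)
\le C\sum_{j\ge0}\Bigl(\frac{2^{-jd/2}}{C_1}+\frac1{C_1^2(1+|j-j_*|)^2}\Bigr).
\]
This is at most $\alpha/2$ for large $C_1$.
\end{proof}

\subsection{Lower bounds}

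\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Take a smooth $q$ supported in $[-1,2]^d$, with integral zero and equal to $|x|^2$ on $Q$.
For small $\tau$, the function $g=f+L\tau q$ is a density with positive definite Hessian on $Q$.
It lies in $\N$ for all the functionals considered.
The chi-square divergence between the $n$-fold products is at most $(1+C\tau^2)^n-1$, which gives $n^*(f)\ge c\tau^{-2}$.

It remains to treat $K=1/\theta>d+3$, so that $\gamma=(K+5-d)/4>2$.

\emph{Step 1: one pit.}
Let $\zeta$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\zeta(t)=t$ for $t\le1/2$ and $\zeta(t)=1$ for $t\ge2$.
For small $r_0>0$, put
\[
\mu(r)=\zeta\Bigl(\sqrt{r^2+r_0^2}\Bigr)^{-K-1},\qquad V(x)=\int_{|x|}^\infty r\{\mu(r)-1\}\,dr .
\]
Then $V$ is smooth, nonnegative and supported in $\{|x|\le2\}$.
As $t\zeta'(t)\le\zeta(t)$, we have $-(K+1)\mu\le r\mu'\le0$.
The matrix $I-D^2V$ has the eigenvalue $\mu$ with multiplicity $d-1$, and the further eigenvalue $\mu+r\mu'\in[-K\mu,\mu]$. Thus
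\begin{equation}
\label{eq:pit}
I-D^2V\in\Gamma_{d-1,K}.
\end{equation}
Moreover, $V(x)\le C(|x|+r_0)^{1-K}$ everywhere, and $V(x)\ge cr_0^{1-K}$ for $|x|\le r_0$.
Since $K>d+1$, it follows that $\int V\asymp r_0^{d+1-K}$.

Let $p=\exp(-5^d|B_1|)$, where $B_1$ is the unit ball. Define $\ell$ and $W$ by
\[
p\,\ell^2\int V=2d(L+2),\qquad W(x)=\tau\ell^2V(x/\ell).
\]
Then $\ell^2\asymp r_0^{K-1-d}$ and $\sup W\le C\tau r_0^{-d}$.
Take $r_0^d$ to be a large constant multiple of $\tau$. We obtain
\begin{equation}
\label{eq:scales}
\sup W\le1/L,\qquad p\,\ell^{-d}\int W=2d(L+2)\tau,\qquad\ell^d\asymp\tau^{2\gamma-3}.
\end{equation}
In particular, $\ell\le1/8$ for small $\tau$.

\emph{Step 2: random pits.}
From a Poisson process of intensity $\ell^{-d}$ on $\R^d$, delete every point that has another point within distance $5\ell$.
The remaining set $\Pi$ is Mat\'ern's hard-core process, and it has constant intensity $p\ell^{-d}$.
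Fix a smooth $\chi$ with values in $[0,1]$, supported in $[-3/4,7/4]^d$ and equal to $|x|^2/(4d)$ on $[-1/2,3/2]^d$. Set
\[
H(x)=\sum_{z\in\Pi}\chi(z)W(x-z),\qquad\xi=\E H-H,\qquad g=f+\xi .
\]
The summands have disjoint supports inside $[-1,2]^d$.
Hence $0\le H\le1/L$ and $g\ge0$.
Also $\E H=p\ell^{-d}\,\chi*W$.
By~\eqref{eq:scales}, $\E H\le C\tau$ everywhere and $D^2\E H=(L+2)\tau I$ on $Q$.

At a point of $Q$ outside the pits, $D^2g\ge2\tau I$. In the pit centred at $z$,
\[
D^2g\ge\tau I+\chi(z)\{\tau I-D^2W(\cdot-z)\}.
\]
By~\eqref{eq:pit}, $\lambda_{d-1}(D^2g)+\theta\lambda_d(D^2g)>0$ on $Q$.
Lemma~\ref{lm:index}(b) shows that $g/\int g\in\N$ for every realization of $\Pi$.

\emph{Step 3: reduction to Poisson sampling.}
Suppose that a certificate based on $n$ observations has power at least $1-\alpha$ at $f$.
Let $\nu=16n$, and observe a Poisson process of intensity $\nu f$ or $\nu g$.
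Apply the certificate to $n$ of its points, selected at random, and return $0$ if there are fewer than $n$.
Under $\nu g$, the result is $1$ with probability at most $\alpha$.
Under $\nu f$, it is $1$ with probability at least $1-\alpha-1/8$, by Chebyshev's inequality.
So the law under $\nu f$ and the mixture over $\Pi$ of the laws under $\nu g$ are at total variation distance at least $3/8$.
Their chi-square divergence $\mathcal D$ is then at least $9/16$.
On the other hand, the formula for Poisson likelihood ratios gives
\[
1+\mathcal D=\E\exp\Bigl(\nu\int\xi\xi'/f\Bigr),
\]
where $\xi'$ is an independent copy of $\xi$, and integrals are restricted to $[-1,2]^d$.

\emph{Step 4: bounding the divergence.}
Cover $[-1,2]^d$ by $O(\ell^{-d})$ cubes $R$ of a grid of side $\ell$, and put $Y_R=\nu\int_R\xi\xi'/f$.
Then $\E Y_R=0$.
Each $R$ meets a bounded number of pits, so $\int_R|\xi|\le C\tau\ell^d$ for every realization.
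As $\xi'$ is bounded and $\gamma>2$,
\[
|Y_R|\le C\nu\tau\ell^d\le C\nu\tau^{2\gamma-2}\le C\nu\tau^\gamma .
\]
Next, $\E H^2\le\E H\le C\tau$, so $|\Cov(H(x),H(y))|\le C\tau$. Therefore
\[
\E Y_R^2\le C\nu^2\iint_{R\times R}\Cov(H(x),H(y))^2\,dx\,dy
\le C\nu^2\tau\,\E\Bigl(\int_R|\xi|\Bigr)^2\le C\nu^2\tau^3\ell^{2d}.
\]
Summing and using~\eqref{eq:scales} gives $\sum_R\E Y_R^2\le C\nu^2\tau^{2\gamma}$.

The restriction of $H$ to $R$ depends only on the original Poisson points within distance $7\ell$ of $R$.
Colour the cubes with $b=16^d$ colours according to their grid coordinates modulo $16$.
Variables $Y_R$ of the same colour are independent.
If $\nu\tau^\gamma$ is small, then $b|Y_R|\le1$, and so $\E e^{bY_R}\le\exp(b^2\E Y_R^2)$.
H\"older's inequality over the colours yields
\[
1+\mathcal D\le\prod_R\bigl(\E e^{bY_R}\bigr)^{1/b}\le\exp(C\nu^2\tau^{2\gamma}).
\]
Since $\mathcal D\ge9/16$, we must have $n\ge c\tau^{-\gamma}$.
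\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
The lower bounds are Proposition~\ref{pr:lower}.
We prove the upper bounds for all $0<\tau\le1/2$.
By Proposition~\ref{pr:test}, it suffices to make the thresholds~\eqref{eq:thresholds} separating, with $n\ge C\tau^{-2}$.
For (a), take $j_*=0$ and $c_1=c_0/2$, and apply Proposition~\ref{pr:separation}(b).

Suppose now that $\{\varphi>0\}\subset\Gamma_{k,K}$ and that $\eps$ is admissible.
Choose $c_1$ with $c_1^a\sum_{j\ge0}2^{-ja\sigma}\le c_0/2$.
In each case below, $z_j\le1$ for $j\le J$, because $2^{Jd/2}\le C\tau^{-d/(2\sigma)}$.
As $a<1$, condition~\eqref{eq:small} then follows from
\[
\Bigl(\frac{2C_1}{n\tau^2}\Bigr)^a\sum_{j=0}^J\bigl\{2^{j(d/2-\sigma)}(1+|j-j_*|)\bigr\}^a\le\frac{c_0}2 .
\]
Take $j_*=0$ if $\sigma\ge d/2$, and $j_*=J$ otherwise.
The sum is bounded if $\sigma>d/2$.
It is at most $(J+1)^{1+a}$ if $\sigma=d/2$, and at most $C2^{aJ(d/2-\sigma)}$ if $\sigma<d/2$.
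By Proposition~\ref{pr:separation}(a),
\begin{equation}
\label{eq:upper}
n^*(\F_\tau)\le C\times
\begin{cases}
\tau^{-2},&\sigma>d/2,\\
\tau^{-2}\log^{1+1/a}(1/\tau),&\sigma=d/2,\\
\tau^{-1-d/(2\sigma)},&\sigma<d/2 .
\end{cases}
\end{equation}

By Lemma~\ref{lm:index}(c), every functional with $\theta>0$ has $\{\varphi>0\}\subset\Gamma_{1,K}$ with $K=\max\{1/\theta,d+2\}$.
Any small $\eps$ then proves (c).
In (b), the inclusion holds with the same $K$ and $k=d-1$.
By~\eqref{eq:eps}, we may take $\eps=d/(K+1)$, which gives
\[
\sigma=\frac{2d}{K+1-d},\qquad1+\frac d{2\sigma}=\frac{K+5-d}4 .
\]
The three cases of~\eqref{eq:upper} are $K<d+3$, $K=d+3$ and $K>d+3$.
In the middle one, $1+1/a=4+d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
Translations and dilations reduce any dyadic cube to $Q$ and preserve the sign of $\phi$.
Clearly (ii) implies (iii).
If (i) fails, then $\theta=0$.
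Whether an honest hunter reports a given cube is a certificate, so Proposition~\ref{pr:impossible}(a) shows that (iii) fails.

Assume (i).
Enumerate, by $i\ge1$, the triples consisting of a dyadic cube, an integer $L\ge1$ and a rational $\tau\in(0,1/2]$.
By~\eqref{eq:upper}, the $i$th triple has a test with both errors at most $1/4$, based on some finite number $n_i$ of observations.
A majority vote over $r_i=\lfloor n/n_i\rfloor$ disjoint blocks has both errors at most $e^{-r_i/8}$.
Report the cube of the $i$th triple if $e^{-r_i/8}\le\alpha2^{-i}$ and the vote certifies it.
A union bound shows that this hunter is honest.
If $\phi[f]<0$ on a dyadic cube, then by compactness the rescaled density lies in $\F_\tau$ for some $L$ and $\tau$.
Hence the hunter is consistent.
\end{proof}

\subsection{Application}

\begin{proof}[Proof of Theorem~\ref{th:laplace}]
Let $B$ be the closed ball of radius $h$ around a grid point $x$, and let $u(y)=1/2-|y-x|^d/h^d$.
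This function is radially decreasing and has integral zero on $B$.
Spherical averages of a subharmonic function $F$ are nondecreasing, so
\begin{equation}
\label{eq:radial}
\int_BuF\le0\qquad\text{whenever }\Delta F\ge0\text{ on }B .
\end{equation}
Suppose that $B$ misses $\B^\Delta(g)$.
Conditionally on $N_x$, the statistic $S_x$ is a sum of $N_x$ independent variables in $[-1/2,1/2]$, with nonpositive mean by~\eqref{eq:radial}.
Hoeffding's inequality gives $\Prob_g(x\in\hat\B_n)\le\alpha/m$, and~\eqref{eq:honest} follows.

(a) By compactness, $|\nabla\Delta f|\ge c$ on $\{-c\le\Delta f\le0\}$ for some $c>0$.
Fix a large $M$ and let $h$ be small.
Following $-\nabla\Delta f$ from any point of $\B^\Delta(f)$, we reach a point where $\Delta f\le-cMh$ within distance $Mh$.
Since $\Delta f$ is locally Lipschitz, a nearest grid point $x$ has $\Delta f\le-cMh/2$ on its ball.
Applying~\eqref{eq:radial} to $-f-cMh|y-x|^2/(4d)$ gives $\E_fS_x\ge c'Mnh^{d+3}$.

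By Bernstein's inequality, with probability tending to one, all grid points satisfy $N_x\le Cnh^d$ and
\[
|S_x-\E_fS_x|\le C\sqrt{nh^d\log n}=Cnh^{d+3}.
\]
On this event the thresholds are also at most $Cnh^{d+3}$.
Since $c'$ and $C$ do not depend on $M$, all the grid points found above are reported when $M$ is large.

(b) A density cannot be subharmonic on all of $\R^d$, so $\{\Delta f=0\}$ is a nonempty compact $C^1$ hypersurface.
Let $r=ch$, and choose $m'\asymp r^{1-d}$ points $x_i$ on it at mutual distances greater than $6r$.
Take a smooth $q$ with integral zero, supported in $\{|x|\le3\}$ and equal to $|x|^2$ on $\{|x|\le2\}$.
For a large constant $M$ depending only on $f$, and for small $r$,
\[
g_i=f+Mr^3q\bigl((\cdot-x_i)/r\bigr)
\]
is a density with $\Delta g_i>0$ on the closed ball of radius $2r$ around $x_i$.

On the event $\mathcal E=\{\B^\Delta(f)\subset\tilde\B_n\oplus r\}$, some point of $\tilde\B_n$ lies within $r$ of $x_i$.
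That point is farther than $r$ from $\B^\Delta(g_i)$, so $\Prob_{g_i}(\mathcal E)\le\alpha$ for every $i$.
The perturbations have disjoint supports.
Hence the chi-square divergence of the uniform mixture of the $n$-fold products of the $g_i$ from that of $f$ is at most
\[
\frac{(1+Cr^{d+6})^n}{m'}\le\frac{n^{Cc^{d+6}}}{m'} .
\]
This tends to zero for small $c$, because $d\ge2$. Therefore $\Prob_f(\mathcal E)\le\alpha+o(1)$.
\end{proof}

\end{document}
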